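\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sequential convergence of accelerated AdaGrad methods\\ and its price in convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a first order method can have both convergent iterates and optimal complexity on convex problems. We first prove that the accelerated AdaGrad method UniXGrad has convergent iterates when gradients are exact and Lipschitz. We then give an accelerated AdaGrad method, using function values and subgradients, whose iterates converge for every convex objective on a compact convex set of known diameter. It is told neither the smoothness nor the noise level. With an exact oracle it has the optimal rate in every H\"older class. With bounded unbiased noise whose variance is bounded below, it converges almost surely and has expected error $O(\sqrt{\log\log k/k})$. Conversely, no method which converges almost surely on all such noisy problems has a smaller order of worst case error, and no method with the minimax rate $O(1/\sqrt k)$ converges on all of them, even in probability. The main tool is a Fej\'er inequality whose errors need not be summable, because they are paid from an observable account.
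\end{abstract}

\section{Introduction}
Let $F\colon\RR^n\to\RR$ be a convex function which attains its minimum $F^*$ over a closed convex set $C$. An algorithm for this problem may be asked to make the values $F(y_k)$ approach $F^*$ as fast as possible. It may also be asked to make the points $y_k$ converge. We determine what the second requirement costs in terms of the first.

\paragraph{Sequential convergence}
If the minimizer is not unique, a bound on $F(y_k)-F^*$ does not prevent $y_k$ from wandering along the solution set. Traor\'e and Pauwels \cite{TP} ruled this out for AdaGrad \cite{DHS,MS} on unconstrained problems with exact Lipschitz gradients, and viewed sequential convergence as one more form of adaptivity. They listed noise, nonsmoothness, constraints and locally Lipschitz gradients as directions for future work. Besan\c{c}on and Le \cite{BL} characterized convergence for locally Lipschitz gradients and showed that coordinatewise AdaGrad can then diverge. Bojovic, Salzo and Pontil \cite{BSP} treat composite problems with a variant which accumulates gradient differences. None of these methods is accelerated. For accelerated methods tuned with the Lipschitz constant, sequential convergence was obtained in \cite{CD} for a modified momentum, and only recently for Nesterov's original method \cite{JR,BFN}.

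\paragraph{Accelerated adaptive methods}
Suppose that the gradient is $\nu$-H\"older and is observed with noise of level $\sigma$. The best dimension free error after $k$ oracle calls has order
\begin{equation}\label{eq:minimax}
k^{-(1+3\nu)/2}+\sigma k^{-1/2},
\end{equation}
see \cite{NY,Nes}. AdaGrad step sizes combined with acceleration reach such rates without knowledge of $\nu$ or $\sigma$. This line of work includes AcceleGrad \cite{LYC}, UniXGrad \cite{KLBC} and, for all $\nu\in[0,1]$, the method of \cite{RKWAC}. These guarantees concern function values.

\paragraph{Fej\'er monotonicity and summable errors}
The usual route to sequential convergence is to show that the distance to each solution decreases up to summable errors \cite{RS,CV}. For nonsmooth or noisy problems the errors are the squared steps. The schedule $k^{-1/2}$ must then be replaced by one such as $k^{-1/2}(\log k)^{-1/2-\varepsilon}$, and the complexity bound loses a power of $\log k$. The almost sure convergence result of \cite{OP} also uses square summable weights. It is not apparent from these arguments whether a loss is necessary.

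\paragraph{Main results}
We prove three statements. First, with exact Lipschitz gradients, the iterates of UniXGrad converge. This holds on any closed convex set for scalar steps, and on compact sets for coordinatewise steps. Second, on a compact set of known diameter, a single method has convergent iterates for every convex $F$. With an exact oracle it attains \eqref{eq:minimax} with no logarithmic loss. With bounded nondegenerate noise it converges almost surely, and the term $\sigma k^{-1/2}$ is multiplied by $\sqrt{\log\log k}$. Third, no almost surely convergent method can avoid this factor. Up to constants, sequential convergence is therefore free with an exact oracle and costs $\sqrt{\log\log k}$ with such a noisy one. To our knowledge the three statements are new.

The method follows an auxiliary sequence $(u_k)$ which has good values but need not converge. Since $F(u_k)\geq F^*$, any observed excess over $F(u_k)$ certifies, on average, progress towards all solutions at once. We record this progress in a scalar account, and make the AdaGrad step small unless the account can pay for its error.

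Several ingredients are borrowed. Steps driven by a target value go back to Polyak \cite{Pol69}, and their accelerated universal form to Lan \cite{Lan}. A second sequence supplies the target in \cite{Twin}. Our potential is modeled on second order and comparison bounds in online learning \cite{CMS,SNL,KvE}. The lower bound adapts Farrell's argument for sequential tests \cite{Far}, and is related to the conflict between consistency and minimax risk in model selection \cite{Yang,PG}.

\section{Technical preliminary}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and $P_C$ for the projection on $C$. For a positive definite matrix $B$, we set $\|x\|_B^2=\ip{Bx}{x}$ and write $P_C^B$ for the projection in this norm. For $t\geq1$ let
\[
\lambda(t)=\log\log(t+15).
\]
We have $1<\lambda(1)<1.02$ and $0<t\lambda'(t)<1$, so both $\lambda(t)$ and $t/\lambda(t)$ are increasing.

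\subsection{Problem setting and assumptions}
The function $F\colon\RR^n\to\RR$ is convex, $C$ is closed and convex, and $S=\arg\min_C F$ is nonempty. We fix a Borel selection $F'(x)\in\partial F(x)$. For $\nu\in[0,1]$ and $L\geq0$, we consider the condition
\begin{equation}\tag{H$_\nu$}\label{eq:H}
\|F'(x)-F'(y)\|\leq L\|x-y\|^\nu\qquad(x,y\in C).
\end{equation}
On a bounded set it always holds with $\nu=0$ and some $L$.

A call to the oracle at $x\in C$ returns a pair $(\hat f(x),\hat g(x))$. The oracle is \emph{exact} if this pair is $(F(x),F'(x))$, and we then set $\sigma=0$. It is \emph{noisy} if there are $\sigma>0$ and $\kappa\in(0,1]$ such that, conditionally on everything which precedes the call, the pair has mean $(F(x),F'(x))$ and
\begin{equation}\label{eq:noise}
\EE|\hat f(x)-F(x)|^3\leq\sigma^3,\qquad
\EE\|\hat g(x)-F'(x)\|^3\leq\sigma^3,\qquad
\EE\|\hat g(x)-F'(x)\|^2\geq\kappa\sigma^2.
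\end{equation}
The noise is \emph{bounded} if both errors are also at most $\sigma$ almost surely. We often assume that $C$ has diameter at most $1$. For a compact set of known diameter, this is a choice of the unit of length.

\subsection{Accelerated AdaGrad algorithms}
The first algorithm is the Euclidean form of the method of \cite{KLBC}, together with its coordinatewise analogue. A constant factor in front of the step size can be absorbed by rescaling $x$ and $\delta$.

\begin{algo}[UniXGrad]\label{algo:unix}
Take $u_0=z_0\in C$ and $\delta>0$. For $k\geq1$, with $\tau_k=2/(k+1)$, set
\begin{align*}
x_k&=(1-\tau_k)u_{k-1}+\tau_kz_{k-1},& m_k&=\hat g(x_k),& w_k&=P_C^{B_k}(z_{k-1}-kB_k^{-1}m_k),\\
u_k&=(1-\tau_k)u_{k-1}+\tau_kw_k,& g_k&=\hat g(u_k),& z_k&=P_C^{B_k}(z_{k-1}-kB_k^{-1}g_k),
\end{align*}
and $e_k=k(g_k-m_k)$. In the \emph{scalar} variant, $B_k=(\delta+\sum_{i<k}\|e_i\|^2)^{1/2}I$. In the \emph{coordinatewise} variant, $B_k$ is diagonal with $j$-th entry $(\delta+\sum_{i<k}e_{i,j}^2)^{1/2}$. The output is $u_k$.
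\end{algo}

The second algorithm takes as input a sequence $(u_k)_{k\geq1}$ in $C$, called the \emph{leader}. The leader may be random, provided that $u_k$ is available before iteration $k$. Apart from $u_k$, the variables of the two algorithms are separate.

\begin{algo}[Gated accelerated AdaGrad]\label{algo:gate}
Take $y_0=z_0\in C$, $s_0=0$ and $v_0=\delta>0$. Let $a_k=k^2$, $A_k=a_1+\dots+a_k$ and $\tau_k=a_k/A_k$. For $k\geq1$, do the following.
\begin{enumerate}
\item Set $x_k=(1-\tau_k)y_{k-1}+\tau_kz_{k-1}$ and
\[
\Lambda_k=\lambda(v_{k-1}/\delta),\qquad b_k=\sqrt{v_{k-1}/\Lambda_k},\qquad
\Psi_k(s)=\log\big(1+e^{s/b_k-2\Lambda_k}\big).
\]
\item Call the oracle at $x_k$ and at $u_k$. Set $m_k=\hat g(x_k)$ and
$\tilde\ell_k(x)=\hat f(x_k)-\hat f(u_k)+\ip{m_k}{x-x_k}$.
Define $\gamma_k>0$ and $w_k$ by
\begin{equation}\label{eq:gate}
w_k=P_C(z_{k-1}-\gamma_km_k),\qquad
\gamma_k=a_k\Psi_k'\big(s_{k-1}+a_k\tilde\ell_k(w_k)\big).
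\end{equation}
\item Call the oracle again at $x_k$ and at $u_k$, and form in the same way an affine function $\hat\ell_k$, with slope $g_k$. Set
$\rho_k=\big((\hat\ell_k(w_k)-\tilde\ell_k(w_k))^2+\|g_k-m_k\|^2\big)^{1/2}$.
\item Update
\begin{align*}
z_k&=P_C(z_{k-1}-\gamma_kg_k),& y_k&=(1-\tau_k)y_{k-1}+\tau_kw_k,\\
s_k&=s_{k-1}+a_k\hat\ell_k(w_k)-a_k^2\rho_k^2/b_k,& v_k&=v_{k-1}+a_k^2\rho_k^2.
\end{align*}
\end{enumerate}
The output is $y_k$.
\end{algo}

\begin{rmk}
The step $\gamma_k$ is the AdaGrad step $a_k/b_k$ times a logistic factor in $(0,1)$, the gate, which is controlled by the account $s$. By monotonicity of the projection, $\gamma\mapsto\ip{m_k}{P_C(z_{k-1}-\gamma m_k)}$ is nonincreasing. The right hand side of the second equation in \eqref{eq:gate} is therefore a continuous nonincreasing function of $\gamma_k$ with values in $(0,a_k/b_k)$. Hence \eqref{eq:gate} has exactly one solution. Finding it is a scalar problem which needs no oracle call.
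\end{rmk}

\section{Results}
In the smooth deterministic case, UniXGrad needs no modification.

\begin{thm}\label{thm:unix}
Assume that the oracle is exact and that \eqref{eq:H} holds with $\nu=1$. Run the scalar variant of Algorithm \ref{algo:unix}, or the coordinatewise variant if $C$ is compact. For every $\delta>0$, we have $F(u_k)-F^*=O(1/k^2)$ and $(u_k)$ converges to a point of $S$.
\end{thm}

The next two theorems form the main result. Throughout, $K$ denotes a number which depends only on $\kappa$ and on an upper bound for $\sigma^2/\delta$. It may change from line to line.

\begin{thm}\label{thm:main}
Assume that $C$ has diameter at most $1$. Run Algorithm \ref{algo:gate} with the scalar variant of Algorithm \ref{algo:unix} as leader and the same $\delta$ in both, which takes six oracle calls per iteration. Let $(\nu,L)$ be any pair satisfying \eqref{eq:H}.
\begin{enumerate}[(i)]
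\item If the oracle is exact, $(y_k)$ converges to a point of $S$. For an absolute constant $c$ and all $k\geq1$,
\[
F(y_k)-F^*\leq c\Big(\frac{L}{k^{(1+3\nu)/2}}+\frac{\sqrt\delta}{k^2}\Big).
\]
\item If the oracle is noisy, $(y_k)$ converges almost surely to a random point of $S$. If the noise is also bounded, then for all $k\geq1$,
\[
\EE F(y_k)-F^*\leq K\Big(\frac{L}{k^{(1+3\nu)/2}}+\frac{\sqrt\delta}{k^2}+\sigma\sqrt{\frac{\log\log(k+15)}{k}}\Big).
\]
\end{enumerate}
\end{thm}

For the converse, let $C=[-1/2,1/2]$ and $F_\theta(x)=\theta x$, where $|\theta|\leq1/2$. The $i$-th oracle call, made at $x$, returns $(\xi_ix,\xi_i)$, where the $\xi_i\in\{-1,1\}$ are independent with mean $\theta$. This is a noisy oracle with bounded noise, with $\sigma=3/2$ and $\kappa=1/3$ for all $\theta$. Consider any method, possibly randomized, which is not given $\theta$. Let $y_N\in C$ be its output after $N$ calls, and let
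\[
\cR_N=\sup_{|\theta|\leq1/2}\EE_\theta\big[F_\theta(y_N)-F_\theta^*\big].
\]

\begin{thm}\label{thm:lower}
For every such method, the following statements hold.
\begin{enumerate}[(i)]
\item If $(y_N)$ converges in probability when $\theta=0$, then $\sqrt N\,\cR_N\to\infty$.
\item If $(y_N)$ converges almost surely when $\theta=0$, then
$\displaystyle\limsup_{N\to\infty}\sqrt{\frac{N}{\log\log N}}\;\cR_N\geq\frac1{\sqrt2}$.
\end{enumerate}
\end{thm}

The proofs occupy the rest of the section. For both algorithms we write $r_k=\|w_k-z_{k-1}\|$.

\subsection{Fej\'er monotonicity up to a common term}
We recall the theorem of Robbins and Siegmund \cite{RS}, which includes the deterministic case.

\begin{prop}\label{prop:RS}
Let $X_k,Y_k,\beta_k,\varepsilon_k$ be nonnegative and adapted to a filtration $(\cF_k)$, with
$\EE[X_{k+1}\mid\cF_k]\leq(1+\beta_k)X_k+\varepsilon_k-Y_k$.
If $\sum\beta_k$ and $\sum\varepsilon_k$ are almost surely finite, then almost surely $(X_k)$ converges and $\sum Y_k$ is finite.
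\end{prop}

Our Lyapunov functions are the sum of a squared distance to $x\in S$ and a term which does not depend on $x$. That term cancels when two solutions are compared. The next lemma then applies; this is the argument used for Nesterov's method in \cite{JR,BFN}.

\begin{lem}\label{lem:opial}
Let $(w_k)$ be a bounded sequence in $C$ and $\bar w_k=\sum_{i\leq k}c_iw_i/\sum_{i\leq k}c_i$, where $c_i>0$ and $\sum c_i=\infty$. Assume that $F(\bar w_k)\to F^*$ and that, for some positive definite $B$, the sequence $\ip{w_k}{B(x-x')}$ converges for all $x,x'\in S$. Then $(\bar w_k)$ converges to a point of $S$.
\end{lem}
\begin{proof}
The sequence $(\bar w_k)$ is bounded and its cluster points lie in $S$. Let $x,x'$ be two of them. Averaging preserves limits, so $\ip{\bar w_k}{B(x-x')}$ converges. Its limits along the two subsequences agree, which gives $\|x-x'\|_B^2=0$.
\end{proof}

We also need the standard extragradient inequality \cite{Nem}.

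\begin{lem}\label{lem:prox}
Let $z,x\in C$, $p,q\in\RR^n$, $w=P_C^B(z-B^{-1}p)$ and $z^+=P_C^B(z-B^{-1}q)$. Then
\[
\ip{q}{w-x}\leq\tfrac12\|z-x\|_B^2-\tfrac12\|z^+-x\|_B^2-\tfrac12\|w-z\|_B^2+\Delta,
\]
where $\Delta=\ip{q-p}{w-z^+}-\frac12\|w-z^+\|_B^2\leq\frac12\|q-p\|_{B^{-1}}^2$.
\end{lem}
\begin{proof}
The optimality conditions of the two projections give
\begin{align*}
2\ip{q}{z^+-x}&\leq\|z-x\|_B^2-\|z^+-x\|_B^2-\|z^+-z\|_B^2,\\
2\ip{p}{w-z^+}&\leq\|z-z^+\|_B^2-\|w-z^+\|_B^2-\|w-z\|_B^2.
\end{align*}
Add them, and add $2\ip{q-p}{w-z^+}$ to both sides. The bound on $\Delta$ is Young's inequality.
\end{proof}

\subsection{Convergence of UniXGrad}
In this subsection the variables are those of Algorithm \ref{algo:unix}. Let $W_k=k(k+1)/2$, so that $W_ku_k=\sum_{i\leq k}iw_i$. Since $k(w_k-u_k)=W_{k-1}(u_k-u_{k-1})$, convexity gives, for $x\in S$,
\begin{equation}\label{eq:otb}
W_k(F(u_k)-F^*)-W_{k-1}(F(u_{k-1})-F^*)\leq k\ip{F'(u_k)}{w_k-x}.
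\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:unix}]
As in \cite{TP}, we first show that the metric stabilizes. We may assume $L>0$. Set $B_0=B_1$ and, for $x\in S$,
\[
E_k(x)=W_k(F(u_k)-F^*)+\tfrac12\|z_k-x\|_{B_k}^2.
\]
By \eqref{eq:otb} and Lemma \ref{lem:prox},
\begin{equation}\label{eq:unixE}
E_k(x)\leq E_{k-1}(x)+\tfrac12\ip{(B_k-B_{k-1})(z_{k-1}-x)}{z_{k-1}-x}
+\tfrac12\|e_k\|_{B_k^{-1}}^2-\tfrac12\|w_k-z_{k-1}\|_{B_k}^2.
\end{equation}
Moreover $u_k-x_k=\tau_k(w_k-z_{k-1})$, so $\|e_k\|\leq2Lr_k$. We claim that $\sum\|e_k\|^2<\infty$.

In the scalar variant, write $B_k=b_kI$. If $b_k<4L$ for all $k$, the claim is immediate. Otherwise $b_k\geq4L$ for all large $k$, and then $\|e_k\|^2/b_k\leq b_kr_k^2/4$. The first two terms on the right of \eqref{eq:unixE} add up to at most $(b_k/b_{k-1})E_{k-1}(x)$. Hence, for large $k$,
\[
E_k(x)/b_k\leq E_{k-1}(x)/b_{k-1}-\tfrac38r_k^2.
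\]
Thus $\sum r_k^2<\infty$, and the claim follows.

In the coordinatewise variant, let $D$ be the diameter of $C$. Since $\|e_i\|\leq2LD$, we have $B_{i+1}\preceq\mu B_i$ with $\mu=(1+4L^2D^2/\delta)^{1/2}$. It follows that
$\|e_i\|_{B_i^{-1}}^2\leq\mu\|e_i\|_{B_{i+1}^{-1}}^2\leq2\mu\tr(B_{i+1}-B_i)$.
Let $Z_k=\sum_{i\leq k}\|e_i\|^2$. Summing \eqref{eq:unixE} gives
\[
\frac{\sqrt\delta}{4L^2}Z_k\leq\sum_{i\leq k}\|w_i-z_{i-1}\|_{B_i}^2
\leq(D^2+2\mu)\tr B_{k+1}\leq n(D^2+2\mu)\sqrt{\delta+Z_k}.
\]
So $(Z_k)$ is bounded, which proves the claim.

In both variants $B_k$ therefore increases to a limit $B$. The numbers $\beta_k=\tr(B_k-B_{k-1})/\sqrt\delta$ are summable, and $B_k\preceq(1+\beta_k)B_{k-1}$. By \eqref{eq:unixE},
\[
E_k(x)\leq(1+\beta_k)E_{k-1}(x)+\frac{\|e_k\|^2}{2\sqrt\delta}-\frac{\sqrt\delta}{2}r_k^2.
\]
Proposition \ref{prop:RS} shows that $E_k(x)$ converges for every $x\in S$ and that $r_k\to0$. In particular $(z_k)$ and $(w_k)$ are bounded, and $F(u_k)-F^*=O(1/k^2)$. For $x,x'\in S$,
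\[
E_k(x')-E_k(x)=\ip{z_k}{B_k(x-x')}+\tfrac12\|x'\|_{B_k}^2-\tfrac12\|x\|_{B_k}^2.
\]
Hence $\ip{z_k}{B(x-x')}$ converges, and so does $\ip{w_k}{B(x-x')}$. Lemma \ref{lem:opial} concludes.
\end{proof}

To use UniXGrad as a leader we need its rate. Bounds of this type are known \cite{KLBC,RKWAC}, and we include a proof for completeness.

\begin{lem}\label{lem:leader}
Assume that $C$ has diameter at most $1$, that \eqref{eq:H} holds, and that the oracle is exact or noisy. The scalar variant of Algorithm \ref{algo:unix} satisfies
\[
\EE F(u_k)-F^*\leq144\,Lk^{-(1+3\nu)/2}+9\sqrt\delta\,k^{-2}+16\,\sigma k^{-1/2}.
\]
\end{lem}
\begin{proof}
Write $B_i=b_iI$. At iteration $i$, the term $\Delta$ of Lemma \ref{lem:prox} is at most
\[
\min\Big\{\frac{\|e_i\|^2}{b_i},\|e_i\|\Big\}\leq\frac{3\|e_i\|^2}{2b_i+\|e_i\|}\leq3(b_{i+1}-b_i).
\]
Also $b_ir_i^2\geq b_{i+1}r_i^2-(b_{i+1}-b_i)$, and the terms involving $x$ telescope to at most $b_k/2$. Therefore
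\begin{equation}\label{eq:regret}
\sum_{i\leq k}i\ip{g_i}{w_i-x}\leq4b_{k+1}-\tfrac12\sum_{i\leq k}b_{i+1}r_i^2.
\end{equation}
Let $H=\sqrt\delta+16Lk^{3(1-\nu)/2}$, let $j\in\{0,\dots,k\}$ be the largest index with $b_{j+1}\leq H$, and let $Q=\sum_{j<i\leq k}r_i^2$. Put $\bar e_i=i(F'(u_i)-F'(x_i))$ and $N=(\sum_{i\leq k}\|e_i-\bar e_i\|^2)^{1/2}$. Then $\|\bar e_i\|\leq2Lk^{1-\nu}r_i^\nu$ and $\EE N\leq2\sigma k^{3/2}$. The triangle and H\"older inequalities give
\[
b_{k+1}\leq H+2Lk^{3(1-\nu)/2}Q^{\nu/2}+N\leq H+\tfrac18H(1+Q)+N.
\]
The last sum in \eqref{eq:regret} is at least $HQ$, so the right hand side of \eqref{eq:regret} is at most $\frac92H+4N$. Finally, $w_i$ is known before $g_i$ is drawn. We conclude by taking expectations and using \eqref{eq:otb} with $W_k\geq k^2/2$.
\end{proof}

\subsection{Convergence of the gated algorithm}
From now on the variables are those of Algorithm \ref{algo:gate}. Both $\tilde\ell_k$ and $\hat\ell_k$ are unbiased samples of
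\[
\ell_k(x)=F(x_k)-F(u_k)+\ip{F'(x_k)}{x-x_k}.
\]
Whatever the leader is, convexity gives
\begin{equation}\label{eq:cut}
\ell_k(x)\leq F^*-F(u_k)\leq0\qquad(x\in S).
\end{equation}
Set $\Psi_0=\Psi_1$ and $b_0=b_1$, and define
\[
\cE_k(x)=\tfrac12\|z_k-x\|^2+\Psi_k(s_k)\geq0.
\]
The following lemma is the key step. The usual error, which is quadratic in the step, is absorbed by the account, and only a cubic error remains.

\begin{lem}\label{lem:energy}
For all $x\in C$ and $k\geq1$,
\begin{equation}\label{eq:energy}
\cE_k(x)+\tfrac12r_k^2\leq\cE_{k-1}(x)+\gamma_k\hat\ell_k(x)+\alpha_k+3\Big(\frac{a_k\rho_k}{b_k}\Big)^3,
\end{equation}
where $\alpha_k=e^{-2\Lambda_k}(1-b_{k-1}/b_k)\geq0$. Moreover $\Psi_0(0)+\sum_k\alpha_k\leq1/2$.
\end{lem}
\begin{proof}
\emph{Change of potential.} The sequences $b_k$ and $\Lambda_k$ are nondecreasing. With $\omega=b_{k-1}/b_k\in(0,1]$, convexity of the exponential gives $e^{s/b_k}\leq\omega e^{s/b_{k-1}}+1-\omega$ for every $s\in\RR$. Hence $e^{\Psi_k(s)}\leq e^{\Psi_{k-1}(s)}+\alpha_k$. Since $\Psi_{k-1}\geq0$,
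\begin{equation}\label{eq:acc1}
\Psi_k(s_{k-1})\leq\Psi_{k-1}(s_{k-1})+\alpha_k.
\end{equation}
We have $\alpha_1=0$ and, for $k\geq2$,
\[
\alpha_k\leq\frac{\log(v_{k-1}/v_{k-2})}{2\log^2(15+v_{k-1}/\delta)}
\leq\frac12\int_{v_{k-2}/\delta}^{v_{k-1}/\delta}\frac{dt}{t\log^2(t+15)}.
\]
Splitting the integral over $[1,\infty)$ at $t=16$ shows that $\sum\alpha_k\leq1/\log16$. Also $\Psi_0(0)\leq1/\log^216$, and these two numbers add up to less than $1/2$.

\emph{Change of account.} Let $t_k=s_{k-1}+a_k\tilde\ell_k(w_k)$. As $\Psi_k$ is convex and $\gamma_k=a_k\Psi_k'(t_k)$,
\begin{equation}\label{eq:acc2}
\Psi_k(t_k)\leq\Psi_k(s_{k-1})+\gamma_k\tilde\ell_k(w_k).
\end{equation}
Set
\[
p=\frac{\gamma_kb_k}{a_k}\in(0,1),\quad
X=\frac{a_k}{b_k}\big(\hat\ell_k(w_k)-\tilde\ell_k(w_k)\big),\quad
Y=\frac{a_k}{b_k}\|g_k-m_k\|,\quad
h=\frac{a_k\rho_k}{b_k}.
\]
Then $h^2=X^2+Y^2$ and $s_k=t_k+b_k(X-h^2)$. We claim that
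\begin{equation}\label{eq:exp}
e^{X-h^2}\leq1+X-Y^2+3h^3.
\end{equation}
If $h\leq1$, the inequality $e^t\leq1+t+t^2$, valid for $t\leq1$, bounds the left side by $1+X-Y^2-2Xh^2+h^4$, which suffices. If $h\geq1$, the left side is at most $1$, while $X-Y^2+3h^3\geq-h-h^2+3h^3\geq0$. This proves \eqref{eq:exp}. Using it and $p^2\leq p\leq 1$, we get
\begin{align}
\Psi_k(s_k)-\Psi_k(t_k)&=\log\big(1-p+pe^{X-h^2}\big)\leq pX-p^2Y^2+3h^3\notag\\
&=\gamma_k\big(\hat\ell_k(w_k)-\tilde\ell_k(w_k)\big)-\gamma_k^2\|g_k-m_k\|^2+3h^3.\label{eq:acc3}
\end{align}

\emph{Change of distance.} Since $\ip{g_k}{w_k-x}=\hat\ell_k(w_k)-\hat\ell_k(x)$, Lemma \ref{lem:prox} with $B=I$ gives
\[
\tfrac12\|z_k-x\|^2+\tfrac12r_k^2\leq\tfrac12\|z_{k-1}-x\|^2-\gamma_k\hat\ell_k(w_k)+\gamma_k\hat\ell_k(x)+\tfrac12\gamma_k^2\|g_k-m_k\|^2.
\]
Adding this to \eqref{eq:acc1}, \eqref{eq:acc2} and \eqref{eq:acc3} yields \eqref{eq:energy}.
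\end{proof}

Next we show that a bound on the account keeps the values close to those of the leader. Define
\[
\epsilon_k=\frac1{A_k}\sum_{i\leq k}a_i(F(u_i)-F^*),\qquad
Q_k=\sum_{i\leq k}r_i^2,\qquad
M_k=\sum_{i\leq k}a_i\big(\ell_i(w_i)-\hat\ell_i(w_i)\big).
\]

\begin{lem}\label{lem:value}
If the inequality in \eqref{eq:H} holds for the pairs $(x_i,y_i)$, $i\leq k$, then
\begin{equation}\label{eq:value}
F(y_k)-F^*\leq\epsilon_k+\frac{9LQ_k^{(1+\nu)/2}}{k^{(1+3\nu)/2}}
+\frac1{A_k}\Big(b_k\big(\Psi_k(s_k)+2\Lambda_k\big)+\sum_{i\leq k}\frac{a_i^2\rho_i^2}{b_i}+M_k\Big).
\end{equation}
\end{lem}
\begin{proof}
We have $y_i-x_i=\tau_i(w_i-z_{i-1})$, so
\[
F(y_i)-F(x_i)-\ip{F'(x_i)}{y_i-x_i}\leq\ip{F'(y_i)-F'(x_i)}{y_i-x_i}\leq L(\tau_ir_i)^{1+\nu}.
\]
The affine function $\ell_i+F(u_i)$ lies below $F$, and $A_iy_i=A_{i-1}y_{i-1}+a_iw_i$ with $A_0=0$. Hence
\[
A_iF(y_i)\leq A_{i-1}F(y_{i-1})+a_iF(u_i)+a_i\ell_i(w_i)+La_i\tau_i^\nu r_i^{1+\nu}.
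\]
Sum over $i\leq k$. Since $A_i\geq i^3/3$, we have $a_i\tau_i^\nu\leq3k^{2-\nu}$. H\"older's inequality gives $\sum_{i\leq k}r_i^{1+\nu}\leq k^{(1-\nu)/2}Q_k^{(1+\nu)/2}$. After division by $A_k$, these bounds give the second term of \eqref{eq:value}. For the last term, note that
\[
\sum_{i\leq k}a_i\ell_i(w_i)=s_k+\sum_{i\leq k}\frac{a_i^2\rho_i^2}{b_i}+M_k,
\qquad \Psi_k(s_k)\geq\frac{s_k}{b_k}-2\Lambda_k.\qedhere
\]
\end{proof}

We can now treat the exact oracle. No bounded domain is needed here.

\begin{prop}\label{prop:exact}
Let the oracle be exact, let $C$ be closed and convex, and let $R$ be the distance from $z_0$ to $S$. If $F(u_k)\to F^*$, then $(y_k)$ converges to a point of $S$. Under \eqref{eq:H}, for any leader,
\[
F(y_k)-F^*\leq\epsilon_k+\frac{9L(1+R^2)^{(1+\nu)/2}}{k^{(1+3\nu)/2}}+\frac{9\sqrt\delta\,(1+R^2)}{k^3}.
\]
\end{prop}
\begin{proof}
Here $\tilde\ell_k=\hat\ell_k=\ell_k$. Thus $z_k=w_k$, $\rho_k=\alpha_k=M_k=0$, $\Lambda_k=\lambda(1)$ and $b_k\leq\sqrt\delta$. By \eqref{eq:cut} and Lemma \ref{lem:energy}, $\cE_k(x)$ is nonincreasing for every $x\in S$. For the projection $x^*$ of $z_0$ on $S$, the same lemma gives
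\[
\|z_k-x^*\|^2+2\Psi_k(s_k)+Q_k\leq1+R^2.
\]
The stated bound follows from Lemma \ref{lem:value}.

The points $x_k$ and $y_k$ are convex combinations of the $z_i$, so they stay in a fixed ball, on which $F'$ is bounded. Lemma \ref{lem:value} therefore always applies with $\nu=0$ and some $L$. If $F(u_k)\to F^*$, then $\epsilon_k\to0$ and so $F(y_k)\to F^*$. For $x,x'\in S$, the convergent sequence $\cE_k(x')-\cE_k(x)$ equals $\ip{w_k}{x-x'}$ up to a constant. Since $A_ky_k=\sum_{i\leq k}a_iw_i$, Lemma \ref{lem:opial} concludes.
\end{proof}

For the noisy oracle, let $\cF_{k-1}$ contain all the information available at the start of iteration $k$, including $u_k$. Let $\cG_k$ also contain the two calls of step 2. Then $b_k$ is $\cF_{k-1}$-measurable, $\gamma_k$ and $w_k$ are $\cG_k$-measurable, and $\EE[\hat\ell_k\mid\cG_k]=\ell_k$.

Assume that $C$ has diameter at most $1$, so that $\|w_k-x_k\|\leq1$. Then $\rho_k$ is at most the sum of the absolute errors in the four function values plus $2\|g_k-m_k\|$. By \eqref{eq:noise} and Minkowski's inequality,
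\begin{equation}\label{eq:moments}
\EE[\rho_k^3\mid\cF_{k-1}]\leq(8\sigma)^3,\qquad
\EE\big[(\ell_k(w_k)-\hat\ell_k(w_k))^2\mid\cG_k\big]\leq(3\sigma)^2.
\end{equation}
If the noise is bounded, $\rho_k\leq8\sigma$. We shall also use the elementary bound
\begin{equation}\label{eq:lambda}
\lambda(1+64\sigma^2k^5/\delta)\leq K\lambda(k).
\end{equation}

\begin{lem}\label{lem:growth}
If the oracle is noisy and $C$ has diameter at most $1$, then for all $k\geq1$,
\[
\EE\Big(\frac{a_k\rho_k}{b_k}\Big)^3\leq K\Big(\frac{\lambda(k)}k\Big)^{3/2},
\qquad
\EE\frac{a_k^2\rho_k^2}{b_k}\leq K\sigma k^{3/2}\sqrt{\lambda(k)}.
\]
\end{lem}
\begin{proof}
Let $T_i=\|g_i-m_i\|$. The two gradient errors are conditionally orthogonal, so $\EE[T_i^2\mid\cF_{i-1}]\geq2\kappa\sigma^2$. Also $\EE[T_i^3\mid\cF_{i-1}]\leq8\sigma^3$. H\"older's inequality gives
\[
2\kappa\sigma^2\leq\kappa\sigma^2+4\sigma^2\,\PP(T_i^2\geq\kappa\sigma^2\mid\cF_{i-1})^{1/3},
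\]
so this conditional probability is at least $q=(\kappa/4)^3$.

For $k\geq2$, there are at least $k/3$ indices with $k/2\leq i<k$. By the Azuma--Hoeffding inequality, outside an event of probability at most $e^{-q^2k/6}$, at least $qk/6$ of them satisfy $T_i^2\geq\kappa\sigma^2$. In that case $v_{k-1}\geq\delta+c_0\sigma^2k^5$ with $c_0=\kappa q/96$. Monotonicity of $t/\lambda(t)$ and \eqref{eq:lambda} then give $\sigma^2/b_k^2\leq K\lambda(k)/k^5$. On the exceptional event, and for $k=1$, we use $\sigma^2/b_k^2\leq\sigma^2\lambda(1)/\delta\leq K$. Altogether,
\[
\EE(\sigma/b_k)^3\leq K\big(\lambda(k)/k^5\big)^{3/2}.
\]
Both claims follow by conditioning on $\cF_{k-1}$ and using \eqref{eq:moments} and Jensen's inequality.
\end{proof}

\begin{prop}\label{prop:noisy}
Let the oracle be noisy and let $C$ have diameter at most $1$. If $\epsilon_k\to0$ almost surely, then $(y_k)$ converges almost surely to a point of $S$. If the noise is bounded and \eqref{eq:H} holds, then for any leader,
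\[
\EE F(y_k)-F^*\leq\EE\epsilon_k+K\Big(\frac{L}{k^{(1+3\nu)/2}}+\frac{\sqrt\delta}{k^3}+\sigma\sqrt{\frac{\lambda(k)}k}\Big).
\]
\end{prop}
\begin{proof}
\emph{The Lyapunov function converges.} Fix $x\in S$. The step $\gamma_k$ is $\cG_k$-measurable and lies in $(0,a_k/b_1)$. By \eqref{eq:cut}, $\EE[\gamma_k\hat\ell_k(x)\mid\cG_k]\leq0$. By Lemmas \ref{lem:energy} and \ref{lem:growth}, the expectations of the last two terms in \eqref{eq:energy} have total sum at most $K$. Apply Proposition \ref{prop:RS} to $\cE_k(x)+Q_k/2$. Almost surely, $(Q_k)$ and $(\cE_k(x))$ converge, and in particular $(\Psi_k(s_k))$ is bounded. Taking expectations in \eqref{eq:energy} also gives
\begin{equation}\label{eq:expect}
\EE\Psi_k(s_k)+\EE Q_k\leq K.
\end{equation}
Use the convergence of $\cE_k(x)$ for finitely many points of $S$ which span its affine hull. Taking differences, we find that almost surely $\ip{z_k}{x-x'}$ converges for all $x,x'\in S$ simultaneously. Since $r_k\to0$, the same holds for $\ip{w_k}{x-x'}$.

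\emph{The values converge.} We show that the right side of \eqref{eq:value}, with $\nu=0$, tends to zero almost surely. This is clear for its first two terms. By \eqref{eq:moments} and Lemma \ref{lem:growth}, the series
\[
\sum_i\frac{a_i^2\rho_i^2}{i^{11/2}}\qquad\text{and}\qquad\sum_i\frac{a_i^2\rho_i^2}{b_iA_i}
\]
have finite expectation. By \eqref{eq:moments} again, $\sum_i(M_i-M_{i-1})/A_i$ is a martingale bounded in $L^2$. All three series converge almost surely, and Kronecker's lemma gives
\[
v_k=o(k^{11/2}),\qquad\sum_{i\leq k}\frac{a_i^2\rho_i^2}{b_i}=o(A_k),\qquad M_k=o(A_k).
\]
The first relation implies $b_k\leq b_k\Lambda_k=\sqrt{v_{k-1}\lambda(v_{k-1}/\delta)}=o(A_k)$. Hence $F(y_k)\to F^*$, and Lemma \ref{lem:opial} gives the almost sure convergence of $(y_k)$.

\emph{The rate.} With bounded noise, $v_{k-1}\leq\delta+64\sigma^2k^5$. Distinguishing which of the two summands is larger and using \eqref{eq:lambda}, we obtain the deterministic bound
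\[
b_k\leq b_k\Lambda_k\leq K\big(\sqrt\delta+\sigma k^{5/2}\sqrt{\lambda(k)}\big).
\]
Take expectations in \eqref{eq:value}. We have $\EE M_k=0$. By \eqref{eq:expect} and Jensen's inequality, $\EE\Psi_k(s_k)$ and $\EE Q_k^{(1+\nu)/2}$ are at most $K$. By Lemma \ref{lem:growth}, $\EE\sum_{i\leq k}a_i^2\rho_i^2/b_i\leq K\sigma k^{5/2}\sqrt{\lambda(k)}$. The result follows from $A_k\geq k^3/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $0\leq\beta\leq2$ we have $A_k^{-1}\sum_{i\leq k}a_ii^{-\beta}\leq3k^{-\beta}$. So $\EE\epsilon_k$ is at most three times the bound of Lemma \ref{lem:leader}. That lemma also shows that $\sum_i\tau_i(F(u_i)-F^*)$ has finite expectation, because $\tau_i\leq3/i$. By Kronecker's lemma, $\epsilon_k\to0$ almost surely. With an exact oracle, Lemma \ref{lem:leader} gives $F(u_k)\to F^*$. Part (i) is now Proposition \ref{prop:exact} with $R\leq1$, and part (ii) is Proposition \ref{prop:noisy}.
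\end{proof}

\subsection{Necessity of the iterated logarithm}
A method which converges when $\theta=0$ must eventually stop reacting to the fluctuations of the data. It is then slow to detect a slope of the same size as these fluctuations.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The output $y_N$ is a function of $\xi_1,\dots,\xi_N$ and of an independent random seed. On the events $U$ determined by these variables, $\PP_\theta$ has density $Z_N=\prod_{i\leq N}(1+\theta\xi_i)$ with respect to $\PP_0$. Since $\EE_0Z_N^2=(1+\theta^2)^N$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\PP_\theta(U)\leq e^{N\theta^2/2}\,\PP_0(U)^{1/2}.
\end{equation}
We have $F_\theta(y)-F_\theta^*=\theta y+|\theta|/2$. Averaging the errors for the parameters $\theta$ and $-\theta$, with $0<\theta\leq1/2$, yields $\cR_N\geq\frac\theta2(1+\EE_\theta y_N-\EE_{-\theta}y_N)$. Fix $\varepsilon\in(0,1/4)$ and $m\leq N$. As $|y_N-y_m|\leq1$,
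\begin{equation}\label{eq:two}
\cR_N\geq\frac\theta2\Big(1-2\varepsilon-|\EE_\theta y_m-\EE_{-\theta}y_m|-\sum_\pm\PP_{\pm\theta}\big(|y_N-y_m|>\varepsilon\big)\Big).
\end{equation}
For fixed $m$, the difference $\EE_\theta y_m-\EE_{-\theta}y_m$ tends to $0$ as $\theta\to0$.

(i) Fix $t>0$. By convergence in probability, there is $m$ such that $\PP_0(|y_N-y_m|>\varepsilon)\leq\varepsilon^2e^{-t^2}$ for all $N\geq m$. Take $\theta=t/\sqrt N$. By \eqref{eq:CS}, each probability in \eqref{eq:two} is at most $\varepsilon$. Thus $\liminf\sqrt N\,\cR_N\geq t(1-4\varepsilon)/2$, and $t$ is arbitrary.

(ii) Let $T$ be the first $N\geq m$ with $|y_N-y_m|>\varepsilon$. By almost sure convergence, we can choose $m$ so that $\PP_0(T<\infty)\leq\varepsilon^2$. For large $j$, set
\[
N_j=j!,\qquad\theta_j=\sqrt{\frac{2(1-\varepsilon)\log j}{N_j}},\qquad U_j=\{N_{j-1}<T\leq N_j\}.
\]
Since $N_{j-1}\theta_j^2\to0$, inequality \eqref{eq:CS} gives $\PP_{\pm\theta_j}(T\leq N_{j-1})\leq\varepsilon+o(1)$.

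The events $U_j$ are disjoint. Hence $\PP_0(U_j)\leq1/j$ for all $j$ in some infinite set $J$. Under $\PP_\theta$, the variable $\log(1+\theta\xi_i)$ has mean $\theta^2/2+O(\theta^4)$ and variance at most $4\theta^2$. For $\theta=\pm\theta_j$, it follows that $\log Z_{N_j}$ has mean $(1-\varepsilon+o(1))\log j$ and variance at most $8\log j$. By Chebyshev's inequality, as $j\to\infty$ in $J$,
\[
\PP_{\pm\theta_j}(U_j)\leq j^{1-\varepsilon/2}\,\PP_0(U_j)+\PP_{\pm\theta_j}\big(Z_{N_j}>j^{1-\varepsilon/2}\big)\longrightarrow0.
\]
Therefore $\PP_{\pm\theta_j}(|y_{N_j}-y_m|>\varepsilon)\leq\PP_{\pm\theta_j}(T\leq N_j)\leq\varepsilon+o(1)$ along $J$. By \eqref{eq:two},
\[
\cR_{N_j}\geq(1-4\varepsilon-o(1))\sqrt{\frac{(1-\varepsilon)\log j}{2N_j}}\qquad(j\in J).
\]
Since $\log\log N_j\sim\log j$, the result follows by letting $\varepsilon\to0$.
\end{proof}

\section{Discussion and future work}
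Lemma \ref{lem:leader} and Theorem \ref{thm:lower}(i) show that Theorem \ref{thm:unix} does not extend to noisy oracles. The same obstruction applies to every method with the minimax rate. It is not caused by the constraint. On $\RR$, consider the smooth functions $\theta x+\frac12\operatorname{dist}(x,C)^2$ with $C=[-1/2,1/2]$, the second term being observed exactly. Their minimum is $-|\theta|/2-\theta^2/2$, so the error at $y$ is at least $\theta P_C(y)+|\theta|/2$. Theorem \ref{thm:lower}, applied to $P_C(y_N)$, gives the same lower bounds in the unconstrained smooth setting of \cite{TP} once noise is added.

With an exact oracle, Proposition \ref{prop:exact} accepts any minimizing sequence as leader. One example is the best point found so far by the normalized projected subgradient method with steps $1/k$ \cite{Pol67}. The gated algorithm then converges for every finite convex function attaining its minimum on a closed convex set, without any growth or smoothness condition.

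The lower bound on the variance in \eqref{eq:noise} is used only in Lemma \ref{lem:growth}, where it lets the algorithm discover that there is noise. If one knows that noise is present, the bound can be enforced by adding a small independent random sign to one coordinate of $\hat g$.

Several questions remain open. Our noisy guarantee requires a bounded domain, and its constant depends on $\kappa$ and $\sigma^2/\delta$. Algorithm \ref{algo:gate} uses function values and a scalar step, and it would be useful to have a coordinatewise version using gradients only. We do not know whether UniXGrad itself converges with exact gradients which are not Lipschitz. Finally, Theorem \ref{thm:lower} leaves room for convergence in probability to be cheaper than almost sure convergence, and we have not determined its price.

\begin{thebibliography}{99}

\bibitem{Twin} F.~Abdukhakimov, C.~A. Pham, S.~Horv\'ath, M.~Tak\'a\v{c}, and S.~Hanzely. Polyak stepsize: estimating optimal functional values without parameters or prior knowledge. arXiv preprint, 2025.

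\bibitem{BL} M.~Besan\c{c}on and T.~Q. Le. On the iterate convergence of AdaGrad for generalized smooth convex optimization. arXiv:2608.00482, 2026.

\bibitem{BSP} M.~Bojovic, S.~Salzo, and M.~Pontil. AdaGrad-Diff: a corrected version of the adaptive gradient algorithm for composite optimization. arXiv:2602.13112, 2026.

\bibitem{BFN} R.~I. Bo\c{t}, J.~Fadili, and D.-K. Nguyen. The iterates of Nesterov's accelerated algorithm converge in the critical regimes. arXiv:2510.22715, 2025.

\bibitem{CMS} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66:321--352, 2007.

\bibitem{CD} A.~Chambolle and C.~Dossal. On the convergence of the iterates of the ``fast iterative shrinkage/thresholding algorithm''. \emph{J. Optim. Theory Appl.}, 166:968--982, 2015.

\bibitem{CV} P.~L. Combettes and B.~C. V\~u. Variable metric quasi-Fej\'er monotonicity. \emph{Nonlinear Analysis}, 78:17--31, 2013.

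\bibitem{DHS} J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{J. Mach. Learn. Res.}, 12:2121--2159, 2011.

\bibitem{Far} R.~H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. \emph{Ann. Math. Statist.}, 35:36--72, 1964.

\bibitem{JR} U.~Jang and E.~K. Ryu. Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. arXiv:2510.23513, 2025.

\bibitem{KLBC} A.~Kavis, K.~Y. Levy, F.~Bach, and V.~Cevher. UniXGrad: a universal, adaptive algorithm with optimal guarantees for constrained optimization. In \emph{NeurIPS}, 2019.

\bibitem{KvE} W.~M. Koolen and T.~van Erven. Second-order quantile methods for experts and combinatorial games. In \emph{COLT}, 2015.

\bibitem{Lan} G.~Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. \emph{Math. Program.}, 149:1--45, 2015.

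\bibitem{LYC} K.~Y. Levy, A.~Yurtsever, and V.~Cevher. Online adaptive methods, universality and acceleration. In \emph{NeurIPS}, 2018.

\bibitem{MS} H.~B. McMahan and M.~Streeter. Adaptive bound optimization for online convex optimization. In \emph{COLT}, 2010.

\bibitem{Nem} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.}, 15:229--251, 2004.

\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Nes} Y.~Nesterov. Universal gradient methods for convex optimization problems. \emph{Math. Program.}, 152:381--404, 2015.

\bibitem{OP} F.~Orabona and D.~P\'al. Parameter-free stochastic optimization of variationally coherent functions. arXiv:2102.00236, 2021.

\bibitem{Pol67} B.~T. Polyak. A general method of solving extremum problems. \emph{Soviet Math. Doklady}, 8:593--597, 1967.

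\bibitem{Pol69} B.~T. Polyak. Minimization of unsmooth functionals. \emph{USSR Comput. Math. Math. Phys.}, 9(3):14--29, 1969.

\bibitem{RS} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.

\bibitem{RKWAC} A.~Rodomanov, A.~Kavis, Y.~Wu, K.~Antonakopoulos, and V.~Cevher. Universal gradient methods for stochastic convex optimization. In \emph{ICML}, 2024.

\bibitem{SNL} A.~Sani, G.~Neu, and A.~Lazaric. Exploiting easy data in online optimization. In \emph{NeurIPS}, 2014.

\bibitem{TP} C.~Traor\'e and E.~Pauwels. Sequential convergence of AdaGrad algorithm for smooth convex optimization. \emph{Oper. Res. Lett.}, 49:452--458, 2021.

\bibitem{PG} S.~van der Pas and P.~Gr\"unwald. Almost the best of three worlds: risk, consistency and optional stopping for the switch criterion in nested model selection. \emph{Statistica Sinica}, 28:229--253, 2018.

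\bibitem{Yang} Y.~Yang. Can the strengths of AIC and BIC be shared? \emph{Biometrika}, 92:937--950, 2005.

\end{thebibliography}
\end{document}
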